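\documentclass[12pt]{article}

\usepackage[leqno]{amsmath}
\usepackage{amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{co}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\tr{\mathop{\rm tr}}
\def\supp{\mathop{\rm supp}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cX}{{\cal X}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbC}{{\mathbb C}}
\newcommand{\GL}{{\rm GL}}
\newcommand{\Ok}{{\rm O}_k}
\newcommand{\PD}{{\rm PD}}

\begin{document}

\title{A characterization of the priors that yield marginal equivalence
under group invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
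\maketitle

\begin{abstract}
Marginal equivalence means that a change of the sampling density does not
affect the joint distribution of the data and the parameter of interest.
Kamiya proved it for group invariance models in which the nuisance parameter
has a relatively invariant prior. We show that a prior has this property if
and only if its conditional densities for the nuisance parameter solve a mean
value equation on the group. For unrestricted density generators, the
solutions are the relatively invariant priors. When the generators share a
symmetry there can be many more, and we describe them explicitly for affine
shapes. In that model, with a $k\times k$ scale matrix, marginal equivalence
of $k+1$ matrix $t$ models already forces the mean value equation, and the
number $k+1$ cannot be lowered.

\smallskip\noindent
{\it Key words}: Bayesian robustness, Gelfand pair, group invariance,
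marginal equivalence, matrix $t$ distribution, spherical function.

\smallskip\noindent
{\it MSC2020}: 62F15, 62H10, 43A90.
\end{abstract}

\section{Introduction}

Bayesian models are called marginally equivalent if they agree once the
nuisance parameter has been integrated out (Osiewalski and Steel
\cite{OS59}, Fern\'andez, Osiewalski and Steel \cite{FOS}). Inference about
the parameter of interest is then unaffected by the choice among them. This
paper determines which priors produce this effect in models generated by a
group.

For a scalar scale parameter with the noninformative prior, marginal
equivalence holds among elliptical distributions (Osiewalski and Steel
\cite{OS57}) and, more generally, among $v$-spherical distributions
\cite{FOS}. Fourdrinier, Marchand and Strawderman \cite{FMS} treat power
priors and prediction, and Fang and Li \cite{FL} study elliptical matrix
distributions under a noninformative prior. The most general result we know
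is Theorem 4.1 of Kamiya \cite{Kam}. There the nuisance parameter ranges over
a coset space of a locally compact group $G$, and every relatively invariant
prior on it is shown to yield marginal equivalence. Kamiya ends by suggesting
that other priors do not admit results of the same generality. The closest
converse is due to Maruyama and Strawderman \cite{MS}. For variable selection
with spherically symmetric errors and a scalar scale, they show that their
priors are the only ones in a large class whose posterior odds are free of
the error distribution.

We replace Kamiya's sufficient condition by a necessary and sufficient one,
and allow the two parameters to be dependent a priori. Let $L$ be a compact
subgroup of $G$ under which the density generators are right invariant. The
condition (Theorem \ref{th:main}) is that the conditional prior densities $m$
satisfy
\[
\int_L m(alb)\,dl=m(a)\,\omega(b),\qquad a,b\in G,
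\]
with one function $\omega$. For trivial $L$ this confirms Kamiya's
suggestion. His affine shape example, however, has $G=\GL_k$ and $L=\Ok$, and
there the relatively invariant priors form a one-parameter subfamily of an
infinite-dimensional family when $k\ge2$. We prove two further results for
this example. First, a prior that makes just $k+1$ matrix $t$ models
marginally equivalent already satisfies the condition, whereas $k$ models are
not enough (Theorem \ref{th:t}). Second, for $L\subseteq\Ok$, priors other
than the relatively invariant ones exist exactly when $L$ is irreducible, and
their densities are polynomials times a power of the determinant unless $L$
is transitive on the sphere (Theorem \ref{th:L}).

The displayed equation is the classical one for spherical functions
(Helgason \cite[Chapter IV]{Hel}), and we borrow several ideas from harmonic
analysis. The representation in Theorem \ref{th:rep} goes back to Furstenberg
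\cite{Fur} and Karpelevich \cite{Kar}; see also Conze and Guivarc'h
\cite{CG}. We include a proof of the form we need. The extreme point argument
for Theorem \ref{th:few} is that of Deny \cite{Deny} and \cite{Fur}; for a
scalar scale, the equation solved there is the integrated Cauchy equation of
Lau and Rao \cite{LR}. The use of invariant differential operators in Theorem
\ref{th:L} is modelled on the theory for finite groups acting on Euclidean
space (Steinberg \cite{Ste}).

Section \ref{sec:models} sets up the sampling models, and Section
\ref{sec:mv} studies the mean value equation. The characterization is proved
in Section \ref{sec:ME}. The $v$-spherical distribution serves as a running
illustration. Section \ref{sec:ex} treats affine shapes and principal
component analysis (PCA), and Section \ref{sec:end} contains final remarks.

\section{Sampling models}
\label{sec:models}

In this section, we recall the models of \cite{Kam} in a form that records
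the symmetry of the generators. Wijsman \cite{Wij} is a general reference for
invariant measures.

Let $G$ and $H$ be second countable, locally compact Hausdorff groups. We
write $e$ for the identity of $G$, $\mu_G$ for a left Haar measure and
$\Delta_G$ for the right-hand modulus. A multiplier is a continuous
homomorphism into $\bbR_{>0}$. Haar measures of compact groups have total
mass one. Functions and measures on a coset space $G/K$, with $K$ compact,
are identified with right $K$-invariant ones on $G$.

Let $H$ act measurably on a $\sigma$-finite measure space $(\cX,\lambda)$,
and let $G$ act on a subset $\cX_*$ of full measure. Assume that $\lambda$ is
relatively invariant under these actions, with multipliers $\chi_H$ and
$\chi_G$. Fix compact subgroups $H_0\subseteq H$ and
$L\subseteq G_0\subseteq G$. Let $u:\cX_*\to G/L$ be a measurable map with
$u(gx)=gu(x)$ for $g\in G$ and $u(h_0x)=u(x)$ for $h_0\in H_0$, and assume
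that
\begin{equation}
\label{eq:image}
\int\varphi(u(x))\,\lambda(dx)=\int_G\varphi(g)\chi_G(g)\,\mu_G(dg)
\end{equation}
for all Borel $\varphi\ge0$ on $G/L$.

A generator is a Borel function $f:G\to[0,\infty)$ such that
\[
f(g_0gl)=f(g)\quad(g_0\in G_0,\ l\in L),\qquad \int_G f\chi_G\,d\mu_G=1 .
\]
Let $\cF_L$ be the class of all generators. Each defines the sampling density
\begin{equation}
\label{eq:model}
p(x|[h],[g];f)=\frac{f(g^{-1}u(h^{-1}x))}{\chi_H(h)\chi_G(g)} .
\end{equation}
Here $[h]=hH_0$ is the parameter of interest and $[g]=gG_0$ is the nuisance
parameter.

The models of \cite{Kam} are the case $L=\{e\}$, with $u(x)=r(x)s(z(x))$ in
the notation of that paper. Condition \eqref{eq:image} then follows from the
orbital decomposition assumed there, after rescaling $\mu_G$. A larger $L$
describes a subclass of generators with additional symmetry. It also admits
actions that are not free. Identifiability, which is assumed in \cite{Kam},
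is not required here.

We always write $F=f\chi_G$, and likewise $F_j=f_j\chi_G$. A nonnegative
function on $G$ is identified with the measure having that density with
respect to $\mu_G$. Thus the convolution of a measure $\sigma$ with $F$ is
\[
(\sigma*F)(a)=\int_G F(g^{-1}a)\,\sigma(dg).
\]
Let $\cA$ be the space of continuous, compactly supported functions on $G$
that are left $G_0$-invariant and right $L$-invariant. Let $\cA_+$ be the set
of its nonnegative, nonzero members.

\begin{example}
\label{ex:v}
Let $v:\bbR^n\setminus\{0\}\to\bbR_{>0}$ be positively homogeneous of degree
one, with $\{v\le1\}$ of finite volume. Let $H=\bbR^n$ act by translation and
$G=\bbR_{>0}$ by scalar multiplication. Take Lebesgue measure for $\lambda$,
trivial $H_0$, $G_0$ and $L$, and $u=v$. Then $\chi_G(g)=g^n$, and
\eqref{eq:model} is the $v$-spherical density $g^{-n}f(v(x-h)/g)$ of
\cite{FOS}.
\end{example}

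\section{Mean value functions}
\label{sec:mv}

In this section, we collect the properties of the functions that will appear
as prior densities.

We call a continuous $m:G\to\bbR_{>0}$ an {\it $L$-mean value function} if
\begin{equation}
\label{eq:mv}
\int_L m(alb)\,dl=m(a)\,\omega(b),\qquad a,b\in G,
\end{equation}
for some function $\omega$, its {\it spherical function}. Let $\cM_L(\omega)$
be the set of such $m$. Taking $a=e$ shows that $\omega$ is positive and
continuous. Replacing $a$ by $al'$ with $l'\in L$ shows that $m$ is right
$L$-invariant, so $\omega(e)=1$. The set $\cM_L(\omega)$ is a convex cone,
stable under left translations.

\begin{lemma}
\label{le:basic}
Let $m\in\cM_L(\omega)$.
\begin{enumerate}
\item[(i)] If $b$ normalizes $L$, then $m(ab)=m(a)\omega(b)$ for all $a$. In
particular, if $L=\{e\}$, then $m/m(e)=\omega$ is a multiplier.
\item[(ii)] If $K\supseteq L$ is a compact subgroup, then
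$m\in\cM_K(\omega)$. In particular, $m$ is right $K$-invariant.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), write $m(alb)=m(ab\cdot b^{-1}lb)=m(ab)$. For (ii), put
$m_a(b)=\int_Km(a\xi b)\,d\xi$. This function belongs to $\cM_L(\omega)$ and
is left $K$-invariant, so \eqref{eq:mv} at the identity gives
$m_a=m_a(e)\omega$. Hence $\omega=1$ on $K$, and
\[
m_a(e)=\int_K\int_Lm(al\xi)\,dl\,d\xi=m(a)\int_K\omega(\xi)\,d\xi=m(a).
\qedhere
\]
\end{proof}

For a Borel function $F\ge0$, put
\[
\hat\omega(F):=\int_G\omega(g)F(g^{-1})\,\mu_G(dg)\in[0,\infty].
\]

\begin{lemma}
\label{le:conv}
\begin{enumerate}
\item[(i)] If $m\in\cM_L(\omega)$ and $F\ge0$ is right $L$-invariant, then
$m*F=\hat\omega(F)\,m$.
\item[(ii)] Let $\sigma$ be a nonzero Radon measure on $G/G_0$. Suppose that
$\sigma*F=c(F)\,q$ for all $F\in\cA$, where $q\ge0$ is continuous and $c(F)$
is a constant. Then $q\in\cM_L(\omega)$ for an $\omega$ that depends only on
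the functional $c$, and $\sigma$ is a positive multiple of $q\mu_G$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $(m*F)(a)=\int m(ag)F(g^{-1})\mu_G(dg)$. Replace $g$ by $lg$,
average over $l\in L$ and use \eqref{eq:mv}.

(ii) Fix $F\in\cA_+$. As $\sigma*F\not\equiv0$, we have $c(F)\ne0$ and
$q\not\equiv0$. For $b\in G$, the function $F^b(a)=\int_LF(alb)\,dl$ lies in
$\cA$, and
\[
c(F)\int_Lq(alb)\,dl=(\sigma*F^b)(a)=c(F^b)\,q(a).
\]
So $q$ satisfies \eqref{eq:mv} with $\omega(b)=c(F^b)/c(F)$. If $q(a)=0$,
this equation and continuity give $q(ab)=0$ for every $b$, which is
impossible. Thus $q\in\cM_L(\omega)$.

Now take continuous probability densities $\varphi_n$ whose supports shrink
to $e$, and put $F_n=\mu_{G_0}*\varphi_n*\mu_L\in\cA$. Then
$c(F_n)q\mu_G=\sigma*F_n$ converges vaguely to $\sigma*\mu_{G_0}*\mu_L$. This
limit is $\sigma$, because $L\subseteq G_0$.
\end{proof}

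We say that $G=TK$ is a {\it triangular decomposition} if $K$ is a compact
subgroup and $T$ is a closed subgroup isomorphic to a closed connected group
of real triangular matrices. Then $T\cap K=\{e\}$. Every real linear
algebraic group has one, obtained from the Iwasawa decomposition of a Levi
factor. For a multiplier $\alpha$ of $T$, put
\[
\psi_\alpha(t\xi):=\alpha(t)\quad(t\in T,\ \xi\in K),\qquad
\omega_\alpha(b):=\int_K\psi_\alpha(\xi b)\,d\xi .
\]

\begin{theorem}
\label{th:rep}
Let $G=TK$ be a triangular decomposition. The $K$-mean value functions are
exactly the functions
\begin{equation}
\label{eq:rep}
m(g)=\int_K\psi_\alpha(\xi^{-1}g)\,\tau(d\xi),
\end{equation}
where $\alpha$ is a multiplier of $T$ and $\tau$ is a nonzero finite measure
on $K$. The spherical function of \eqref{eq:rep} is $\omega_\alpha$.
\end{theorem}

\begin{proof}
For $a=t\xi'$ we have
$\int_K\psi_\alpha(a\xi b)d\xi=\alpha(t)\omega_\alpha(b)$. Hence
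$\psi_\alpha$, and with it \eqref{eq:rep}, belongs to $\cM_K(\omega_\alpha)$.

Conversely, let $m\in\cM_K(\omega)$. Let $\cD$ be the set of Radon measures
$\sigma$ on $G$ such that $\sigma*\delta_b*\mu_K$ is a multiple of $m\mu_G$
for each $b\in G$. It is a vaguely closed convex cone, stable under right
translations, and it contains $m\mu_G$ by \eqref{eq:mv}. Define
$\ell(\sigma)$ by $\sigma*\mu_K=\ell(\sigma)m\mu_G$. The base
$\cB=\{\sigma\in\cD:\ell(\sigma)=1\}$ is vaguely compact, since its members
satisfy $\sigma(C)\le\int_{CK}m\,d\mu_G$ for compact $C$.

We claim that $\cB$ contains a common eigenvector of the right translations
by $T$. The adjoint action of $T$ is triangular with positive eigenvalues. So
there are connected normal subgroups $\{e\}=T_0\subset\dots\subset T_d=T$
with $\dim T_i=i$. Suppose that $T_i$ acts by scalars on a nonzero, closed,
convex, $T$-stable cone $\cD_i\subseteq\cD$, starting from $\cD_0=\cD$.
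Choose $X$ in the Lie algebra of $T_{i+1}$ but not in that of $T_i$. By the
Schauder--Tychonoff theorem, the map
$\sigma\mapsto\sigma*\delta_a/\ell(\sigma*\delta_a)$ has a fixed point in
$\cB\cap\cD_i$ for $a=\exp(2^{-n}X)$. These fixed point sets are compact and
decrease with $n$. A point $\sigma$ of their intersection satisfies, by
continuity, $\sigma*\delta_a=\gamma(a)\sigma$ for all $a\in T_{i+1}$, with a
multiplier $\gamma$.

For $t\in T$, the measure $\sigma*\delta_t$ is an eigenvector with multiplier
$a\mapsto\gamma(tat^{-1})$. Therefore
\[
\sup_{t\in T}\gamma(tat^{-1})\le\max_{\sigma'\in\cB}\ell(\sigma'*\delta_a)
<\infty,\qquad a\in T_{i+1}.
\]
Applied to $a$ and $a^{-1}$, this shows that the differential of $\gamma$ has
a bounded orbit under $T$. An invertible linear map with positive eigenvalues
fixes every vector whose two-sided orbit is bounded. So $\gamma$ is invariant
under conjugation by $T$, and the $\gamma$-eigenvectors in $\cD_i$ form a
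$T$-stable cone $\cD_{i+1}$. The claim follows by induction.

Let $\sigma\in\cB$ be such an eigenvector, and identify $G$ with $K\times T$
through $(\xi,t)\mapsto\xi t$. For Borel $A\subseteq K$, the measure
$\sigma(A\times\cdot)$ on $T$ is relatively invariant under right
translations, with a multiplier that does not depend on $A$. It therefore
equals $\tau(A)\,\alpha\mu_T$ for a multiplier $\alpha$ and a finite measure
$\tau$. Since $\mu_T*\mu_K$ is a left Haar measure on $G$,
\[
m\mu_G=\sigma*\mu_K=\tau*(\alpha\mu_T)*\mu_K\propto\tau*(\psi_\alpha\mu_G).
\]
This is \eqref{eq:rep}.
\end{proof}

\section{Marginal equivalence}
\label{sec:ME}

In this section, we characterize the priors that yield marginal equivalence,
first for large classes of generators and then for finite ones.

Consider a proper or improper prior
\begin{equation}
\label{eq:prior}
\Pi_{H/H_0}(d[h])\,\Pi_{[h]}(d[g]),
\end{equation}
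where $\Pi_{H/H_0}$ is nonzero and $\sigma$-finite, and $\Pi_{[h]}$ is a
measurable family of nonzero Radon measures on $G/G_0$. Integrating out $[g]$
gives the density kernel of $(x,[h])$ with respect to
$\lambda\otimes\Pi_{H/H_0}$:
\begin{equation}
\label{eq:kernel}
p(x,[h]|f)=\frac{(\Pi_{[h]}*F)(u)}{\chi_H(h)\chi_G(u)},\qquad u=u(h^{-1}x).
\end{equation}
The prior {\it yields marginal equivalence over} $\cF\subseteq\cF_L$ if the
kernels of the members of $\cF$ are finite almost everywhere, and any two
agree almost everywhere up to a positive constant factor. As in \cite{Kam},
such a factor is disregarded. By \eqref{eq:image}, the requirement is
equivalent to the same one on the functions $(\Pi_{[h]}*F)(a)$, with respect
to $\mu_G\otimes\Pi_{H/H_0}$.

We call $\cF$ {\it rich} if the linear span of $\{f\chi_G:f\in\cF\}$ contains
$\cA$. The continuous, compactly supported generators form a rich class. So
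does any $f_0$ together with its contaminations $(1-\epsilon)f_0+\epsilon f$
by those generators, however small $\epsilon>0$ is.

\begin{theorem}
\label{th:main}
The following conditions on the prior \eqref{eq:prior} are equivalent.
\begin{enumerate}
\item[(i)] It yields marginal equivalence over some rich subclass of $\cF_L$.
\item[(ii)] There is a function $\omega$ such that, for almost every $[h]$,
we have $\Pi_{[h]}=m_{[h]}\mu_G$ with $m_{[h]}\in\cM_L(\omega)$.
\end{enumerate}
In that case, for every $f\in\cF_L$,
\begin{equation}
\label{eq:result}
p(x,[h]|f)=\hat\omega(F)\,
\frac{m_{[h]}(u(h^{-1}x))}{\chi_H(h)\,\chi_G(u(h^{-1}x))},
\end{equation}
and marginal equivalence holds over all $f\in\cF_L$ with
$\hat\omega(F)<\infty$.
\end{theorem}

By Lemma \ref{le:basic}(ii), every member of $\cM_L(\omega)$ is right
$G_0$-invariant, so it does define a prior on $G/G_0$. When $m_{[h]}=\omega$
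is a multiplier, \eqref{eq:result} is Theorem 4.1 of \cite{Kam}, and
$\hat\omega(F)<\infty$ is the integrability condition imposed there.

\begin{proof}
Under (ii), formula \eqref{eq:result} follows from \eqref{eq:kernel} and
Lemma \ref{le:conv}(i). The class $\{f:\hat\omega(F)<\infty\}$ contains all
continuous, compactly supported generators, so (i) holds.

Assume (i). Fix $F_*\in\cA_+$ and put $q_{[h]}=\Pi_{[h]}*F_*$. This function
is continuous and not identically zero. By linearity, all the functions
$\Pi_{[h]}*F$ with $F\in\cA$ are almost everywhere constant multiples of one
function of $(a,[h])$. So for each $F\in\cA$ there is a constant $c(F)$ such
that
\begin{equation}
\label{eq:cF}
\Pi_{[h]}*F=c(F)\,q_{[h]}
\end{equation}
for almost every $[h]$. The equality holds at every point of $G$, since both
sides are continuous.

Choose a countable set $\cA_0\subset\cA$ such that each $F\in\cA$ is a
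uniform limit of functions $F_n\in\cA_0$ supported in a common compact set.
Outside a single null set of values of $[h]$, equation \eqref{eq:cF} holds
for all members of $\cA_0$. For the remaining $[h]$ we have
$\Pi_{[h]}*F_n\to\Pi_{[h]}*F$ pointwise. Hence $c(F_n)$ converges, and
\eqref{eq:cF} holds for every $F\in\cA$ with a constant that does not depend
on $[h]$. Lemma \ref{le:conv}(ii) now gives (ii).
\end{proof}

Lemma \ref{le:basic}(i) and Theorem \ref{th:rep} make condition (ii)
explicit in the two extreme cases.

\begin{co}
\label{co:main}
\begin{enumerate}
\item[(i)] Let $L=\{e\}$. A prior yields marginal equivalence over a rich
class if and only if it is the product of a measure on $H/H_0$ and a
relatively invariant measure on $G/G_0$.
\item[(ii)] Let $G=TK$ be a triangular decomposition and $L=G_0=K$. A prior
yields marginal equivalence over a rich class if and only if almost every
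$\Pi_{[h]}$ has a density of the form \eqref{eq:rep}, with $\omega_\alpha$
not depending on $[h]$.
\end{enumerate}
\end{co}

In (ii), the measure $\psi_\alpha\mu_G$ is relatively invariant under $T$,
and its robustness could be deduced by applying Kamiya's theorem to that
subgroup. The corollary says that mixtures of its translates exhaust the
possibilities.

\begin{rem}
The kernels \eqref{eq:result} are equal, and not merely proportional, for all
$f\in\cF_L$ if and only if $\omega=1/\Delta_G$. Indeed, $\hat\omega(F)$ is
the mean of $\omega(g^{-1})/\Delta_G(g)$ under the density $F$. This function
is continuous, is $G_0$-invariant on both sides, and equals $1$ at $e$.
\end{rem}

\begin{example}
{\bf (Continuing Example \ref{ex:v}.)}
The only priors that yield marginal equivalence over a rich class of
$v$-spherical models are $\Pi_{\bbR^n}(dh)\,g^{a-1}dg$ with $a\in\bbR$. In
particular, the exponent cannot vary with the location.
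\end{example}

We next show that condition (ii) of Theorem \ref{th:main} can be forced by
finitely many generators. Recall that $(G,K)$ is a Gelfand pair if
convolution of $K$-bi-invariant measures is commutative.

\begin{theorem}
\label{th:few}
Let $L=G_0=K$, where $(G,K)$ is a Gelfand pair. Let $f_0,\dots,f_J$,
$J\ge1$, be continuous generators with the following properties.
\begin{enumerate}
\item[(a)] Borel measures $\sigma,\sigma'$ on $G/K$ with
$\sigma*F_0=\sigma'*F_0<\infty$ almost everywhere are equal.
\item[(b)] $F_1=B*F_0$ for a bi-invariant probability density $B$ that is
positive and continuous on a bi-invariant open set $U$. Every compact subset
of $G$ has a left translate contained in $U$.
\item[(c)] A spherical function $\omega$ with $\hat\omega(F_j)<\infty$ for
all $j$ is determined by the ratios $\hat\omega(F_j)/\hat\omega(F_0)$,
$j=1,\dots,J$.
\end{enumerate}
Then every prior that yields marginal equivalence over $\{f_0,\dots,f_J\}$
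satisfies condition (ii) of Theorem \ref{th:main}.
\end{theorem}

\begin{proof}
There are constants $c_j>0$ such that, for almost every $[h]$, the measure
$\Pi=\Pi_{[h]}$ satisfies
\begin{equation}
\label{eq:cj}
\Pi*F_j=c_j\,\Pi*F_0<\infty\quad\mu_G\text{-a.e.},\qquad j=1,\dots,J.
\end{equation}
Fix such an $[h]$. By (a) and (b), $\Pi*B=c_1\Pi$.

{\it Step 1: decomposition of $\Pi$.} Let $\cC$ be the cone of Radon measures
$\sigma$ on $G/K$ with $\sigma*B\le c_1\sigma$. It is vaguely closed, by
lower semicontinuity. Choose a continuous $\phi>0$ with $\int\phi\,d\Pi=1$.
The set $\{\sigma\in\cC:\int\phi\,d\sigma\le1\}$ is convex, compact and
metrizable. By Choquet's theorem, $\Pi=\int\sigma\,\rho(d\sigma)$ for a
probability measure $\rho$ carried by its extreme points. Integrating $\phi$
against $\Pi$ and $\Pi*B$ shows that $\rho$-almost every $\sigma$ satisfies
$\int\phi\,d\sigma=1$ and $\sigma*B=c_1\sigma$. We consider only these
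$\sigma$. Each of them spans an extreme ray of $\cC$.

{\it Step 2: the components have mean value densities.} Let $\beta\in\cA_+$
be supported in $U$, and take $\epsilon>0$ with $\epsilon\beta\le B$. In
\[
c_1\sigma=\sigma*(\epsilon\beta)+\sigma*(B-\epsilon\beta),
\]
both terms lie in $\cC$, by commutativity. Hence
$\sigma*\beta=e_\beta(\sigma)\sigma$, where $e_\beta$ is a Borel function
with values in $(0,c_1/\epsilon]$.

Let $F\in\cA_+$, and let $V$ be a compact neighborhood of $e$. By (b), there
is an $a$ with $aVK(\{e\}\cup\supp F)\subset U$. If $\beta\in\cA_+$ is
supported in $KaVK$, then both $\beta$ and $\beta*F$ are supported in $U$.
Consequently
\begin{equation}
\label{eq:ratio}
\sigma*F=\frac{e_{\beta*F}(\sigma)}{e_\beta(\sigma)}\,\sigma .
\end{equation}
In particular $\sigma$ has a continuous density. By Lemma \ref{le:conv}(ii),
$\sigma=m_\sigma\mu_G$ with $m_\sigma\in\cM_K(\omega_\sigma)$.

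{\it Step 3: the components share one spherical function.} Let $\cS$ be the
$\sigma$-field generated by the functions $e_\beta$. By \eqref{eq:ratio} and
Lemma \ref{le:conv}(i), $\hat\omega_\sigma(F)$ is $\cS$-measurable for
$F\in\cA_+$. So is $d_j(\sigma):=\hat\omega_\sigma(F_j)$, because $F_j$ is an
increasing limit of such functions. Moreover,
\[
(\Pi*F_j)(a)=\int d_j(\sigma)m_\sigma(a)\,\rho(d\sigma)
\quad\text{for every }a\in G.
\]
Choose a point $a$ at which \eqref{eq:cj} holds. Convolving \eqref{eq:cj} on
the right with functions $\beta_1,\dots,\beta_p\in\cA_+$ supported in $U$
gives an identity valid at every point. Thus, for all $p\ge0$,
\[
\int e_{\beta_1}\cdots e_{\beta_p}\,d_j\,m_\sigma(a)\,\rho(d\sigma)
=c_j\int e_{\beta_1}\cdots e_{\beta_p}\,d_0\,m_\sigma(a)\,\rho(d\sigma).
\]
By the monotone class theorem, the finite measures $d_jm_\sigma(a)\rho$ and
$c_jd_0m_\sigma(a)\rho$ agree on $\cS$. The sets $\{d_j>c_jd_0\}$ and
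$\{d_j<c_jd_0\}$ belong to $\cS$, so $d_j=c_jd_0<\infty$ holds $\rho$-almost
everywhere.

By (c), almost every $\omega_\sigma$ equals one function $\omega$. It is
determined by $c_1,\dots,c_J$ and so does not depend on $[h]$. Therefore
$\Pi*F=\hat\omega(F)\Pi$ for all $F\in\cA_+$, and Lemma \ref{le:conv}(ii)
completes the proof.
\end{proof}

\section{Examples}
\label{sec:ex}

We now return to the two applications considered in \cite{Kam}.

\subsection{Affine shapes}
\label{sec:affine}

Let $Y$ be the $n\times k$ matrix of Helmertized coordinates of $n+1$
landmarks in $\bbR^k$, with $n\ge k$. The group $H$ of $n\times k$ matrices
acts by translation, and $G=\GL_k$ acts by $Y\mapsto YE^T$. With Lebesgue
measure, $\chi_G(E)=|\det E|^n$. The map $u$ of \cite[Section 5.1]{Kam}
satisfies $u(Y)u(Y)^T=Y^T\Sigma_0^{-1}Y$, where $\Sigma_0$ is a known
positive definite matrix.

Take $G_0=\Ok$, and identify $G/G_0$ with the cone $\PD_k$ of positive
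definite matrices through $\Phi=EE^T$. Up to a constant, $\mu_G$ becomes
$d^*\Phi=(\det\Phi)^{-(k+1)/2}d\Phi$. Denote the location by $M$ and put
\[
S=(Y-M)^T\Sigma_0^{-1}(Y-M).
\]
Then the kernel \eqref{eq:result} is proportional to
$m_M(S)(\det S)^{-n/2}$. The relatively invariant priors are those with
$m_M(\Phi)\propto(\det\Phi)^a$.

First let $L=\Ok$. The sampling densities are then of the form
$(\det\Phi)^{-n/2}\tilde f(S\Phi^{-1})$, where $\tilde f$ depends only on the
eigenvalues of its argument. This is the class used in \cite{Kam}. It
contains the matrix $t$ model with $\nu>0$ degrees of freedom,
\begin{equation}
\label{eq:t}
\tilde f(W)\propto\det(I_k+W)^{-(n+\nu+k-1)/2}.
\end{equation}
The pair $(\GL_k,\Ok)$ is a Gelfand pair, and the Cholesky factorization
$\Phi=RR^T$, with $R=(r_{ij})$ lower triangular, is a triangular
decomposition. For $s\in\bbR^k$, put
\[
\psi_s(\Phi)=\prod_{i=1}^kr_{ii}^{2s_i},\qquad
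\omega_s(\Phi)=\int_{\Ok}\psi_s(C\Phi C^T)\,dC,\qquad
\theta_i=s_i-\frac{i-1}2 .
\]
We use the classical fact that $\omega_s=\omega_{s'}$ if and only if
$\theta'$ is a permutation of $\theta$ (\cite[Chapter IV]{Hel}; Faraut and
Kor\'anyi \cite[Chapter XIV]{FK}). By Corollary \ref{co:main}(ii), the priors
that yield marginal equivalence over a rich class are exactly those with
\begin{equation}
\label{eq:shape-prior}
\Pi_M(d\Phi)=\left\{\int_{\Ok}\psi_s(C^T\Phi C)\,\tau_M(dC)\right\}d^*\Phi
\end{equation}
for almost every $M$. Here the finite measure $\tau_M\ne0$ is arbitrary,
while $\theta$ can vary with $M$ only by permutation.

\begin{theorem}
\label{th:t}
\begin{enumerate}
\item[(i)] Take $k+1$ distinct positive degrees of freedom whose largest and
smallest differ by more than $k-1$, for instance any $k+1$ distinct positive
integers. If a prior yields marginal equivalence over the corresponding
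models \eqref{eq:t}, then it has the form \eqref{eq:shape-prior}. It
therefore yields marginal equivalence over all $f\in\cF_{\Ok}$ with a finite
kernel.
\item[(ii)] Let $f_1,\dots,f_k\in\cF_{\Ok}$ be such that the
$\hat\omega_s(F_j)$ are finite for all $s$ in a nonempty open set. This holds
for any $k$ models \eqref{eq:t}. Then some prior yields marginal equivalence
over $\{f_1,\dots,f_k\}$ but over no rich class.
\end{enumerate}
\end{theorem}

\begin{proof}
For $b>(k-1)/2$, let $w_b$ be the bi-invariant probability density on $\GL_k$
under which $W=EE^T$ has density proportional to $(\det W)^be^{-\tr W}$ with
respect to $d^*W$. Put $\check w_b(E)=w_b(E^{-1})$. For a measure $\sigma$ on
$\PD_k$,
\begin{equation}
\label{eq:laplace}
\begin{aligned}
(\sigma*w_b)(S)&\propto(\det S)^{b}\int(\det\Phi)^{-b}
e^{-\tr\Phi^{-1}S}\,\sigma(d\Phi),\\
(\sigma*\check w_b)(S)&\propto(\det S)^{-b}\int(\det\Phi)^{b}
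e^{-\tr\Phi S^{-1}}\,\sigma(d\Phi).
\end{aligned}
\end{equation}
The first formula shows that the model \eqref{eq:t} has
$F=\check w_b*w_{n/2}$ with $b=(\nu+k-1)/2$.

(i) Let $b_0,\dots,b_k$ be the given values of $b$, with $b_0$ the largest
and $b_1$ the smallest. We verify the hypotheses of Theorem \ref{th:few}.

The integrals in \eqref{eq:laplace} are Laplace transforms. If one of them is
finite almost everywhere, then by monotonicity it is finite on $\PD_k$. In
that case $\sigma$ is a Radon measure and is determined by the transform.
Applying this twice gives (a).

We have $b_0-b_1>(k-1)/2$. The decomposition of a Wishart matrix into
independent Wishart and beta factors (Muirhead \cite[Theorem 3.3.1]{Muir})
reads $w_{b_1}=w_{b_0}*\beta$. Here $\beta$ is the bi-invariant density under
which $EE^T$ is matrix beta with parameters $(b_1,b_0-b_1)$. Inversion gives
$F_1=B*F_0$ with $B(E)=\beta(E^{-1})$. This density is positive and
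continuous on $U=\{E:EE^T-I_k\in\PD_k\}$, and a large scalar multiple of any
compact subset of $\GL_k$ lies in $U$. So (b) holds.

By Theorem \ref{th:rep}, every spherical function is some $\omega_s$. When
$W$ is distributed according to $w_b$, its squared Cholesky diagonal entries
are independent gamma variables with shapes $b-(i-1)/2$. Since $\hat\omega_s$
is multiplicative under convolution by Lemma \ref{le:conv}(i),
\begin{equation}
\label{eq:gamma}
\hat\omega_s(F_j)=\hat\omega_s(w_{n/2})
\prod_{i=1}^k\frac{\Gamma(b_j+\theta_i)}{\Gamma(b_j-(i-1)/2)}
\end{equation}
if all $b_j+\theta_i>0$, and $\hat\omega_s(F_j)=\infty$ otherwise. Suppose
that $s$ and $s'$ give finite values and the same ratios. Then
\[
D(b)=\sum_{i=1}^k\{\log\Gamma(b+\theta_i)-\log\Gamma(b+\theta_i')\}
\]
takes one value at $b_0,\dots,b_k$. By Rolle's theorem, $D'$ has at least $k$
zeros in $(b_1,b_0)$. The integral formula for the digamma function gives
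\[
D'(b)=\int_0^\infty\frac{xe^{-bx}}{1-e^{-x}}
\left\{\int_{\bbR}e^{-tx}N(t)\,dt\right\}dx,\qquad
N(t)=\#\{i:\theta_i'\le t\}-\#\{i:\theta_i\le t\}.
\]
The function $N$ is integer valued, has compact support and has total
variation at most $2k$. Each maximal interval on which it is nonzero with a
fixed sign accounts for at least $2$ of this variation. So $N$ has at most
$k-1$ changes of sign.

By Laguerre's rule of signs, the Laplace transform of a nonzero, piecewise
continuous function has no more real zeros than the function has changes of
sign (P\'olya and Szeg\H{o} \cite[Part V, Chapter 1]{PS}). If $N\not\equiv0$,
two applications of this rule show that $D'$ has at most $k-1$ zeros, a
contradiction. Hence $N\equiv0$, so $\theta'$ is a permutation of $\theta$
and $\omega_{s'}=\omega_s$. This proves (c), and (i) follows from Theorems
\ref{th:few} and \ref{th:main}.

(ii) The factor $\hat\omega_s(w_{n/2})$ is the mean of $\psi_s(W^{-1})$ under
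$w_{n/2}$. The numbers $r_{ii}^{-2}$ for the matrix $W^{-1}$ are independent
gamma variables, so this mean is finite near $s=0$. By \eqref{eq:gamma}, the
models \eqref{eq:t} satisfy the hypothesis.

In general, $\hat\omega_s(F_j)$ is convex in $s$, hence continuous on the
given open set. Choose a ball in that set on which the $\theta_i$ are
distinct and have a fixed order. By the Borsuk--Ulam theorem, there are
$s\ne s'$ in this ball for which the $k-1$ ratios
$\hat\omega_s(F_j)/\hat\omega_s(F_1)$ coincide. For $m=\psi_s+\psi_{s'}$, the
functions
\[
m*F_j=\hat\omega_s(F_j)\psi_s+\hat\omega_{s'}(F_j)\psi_{s'},
\qquad j=1,\dots,k,
\]
are then proportional. So $\Pi_M=m\,d^*\Phi$ yields marginal equivalence over
$\{f_1,\dots,f_k\}$. But $\psi_s$ and $\psi_{s'}$ are linearly independent
and $\omega_s\ne\omega_{s'}$, so $m$ does not satisfy \eqref{eq:mv}. Theorem
\ref{th:main} excludes marginal equivalence over a rich class.
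\end{proof}

\begin{rem}
Suppose that $M$ and $\Phi$ are independent a priori and that $M$ has a
positive Lebesgue density. Then $p(Y,M|f)$ depends only on $Y-M$. So the
hypothesis of (i) holds as soon as the $k+1$ posteriors of $M$ are proper and
coincide for a single data matrix $Y$.
\end{rem}

Next let $k\ge2$, and let $L$ be any closed subgroup of $\Ok$. By Lemma
\ref{le:basic}(ii), the $L$-mean value functions are functions on $\PD_k$,
and \eqref{eq:mv} becomes
\begin{equation}
\label{eq:mvPD}
\int_Lm(AlWl^TA^T)\,dl=m(AA^T)\,\omega(W),\qquad A\in\GL_k,\ W\in\PD_k .
\end{equation}
For a partition $\kappa=(\kappa_1\ge\dots\ge\kappa_k\ge0)$, the function
$\psi_\kappa$ is a polynomial. Let $V_\kappa$ be the span of its translates
$\psi_\kappa(A\,\cdot\,A^T)$. The $V_\kappa$ are irreducible $\GL_k$-modules,
their direct sum is the space of polynomials on symmetric matrices, and
$V_{\kappa+(1,\dots,1)}=\det\cdot V_\kappa$ (James \cite{James};
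\cite[Chapter XI]{FK}). The function $\omega_\kappa\in V_\kappa$ is the
normalized zonal polynomial. Let $\cK(L)$ be the set of partitions with
$\kappa_k=0$ for which every $L$-invariant member of $V_\kappa$ is a multiple
of $\omega_\kappa$.

\begin{theorem}
\label{th:L}
\begin{enumerate}
\item[(i)] If $L$ acts reducibly on $\bbR^k$, the only $L$-mean value
functions are the positive multiples of $(\det\Phi)^a$, $a\in\bbR$. If $L$
acts irreducibly, $(\det\Phi)^a\tr(A\Phi)$ is an $L$-mean value function for
every $A\in\PD_k$.
\item[(ii)] If $L$ is not transitive on the unit sphere, then $\cK(L)$ is
finite, and the $L$-mean value functions are exactly the functions
\[
(\det\Phi)^ap(\Phi),\qquad a\in\bbR,\quad p\in V_\kappa,\quad
\kappa\in\cK(L),\quad p>0\text{ on }\PD_k .
\]
\item[(iii)] If $L$ is transitive on the unit sphere, then
$(\det\Phi)^a\int(v^T\Phi v)^b\,\tau(dv)$ is an $L$-mean value function for
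all $a,b\in\bbR$ and every nonzero finite measure $\tau$ on the sphere.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $P$ be the orthogonal projection onto a nonzero proper invariant
subspace, and let $m$ be an $L$-mean value function. The $b\in\GL_k$ for
which $m(\,\cdot\,b)$ is proportional to $m$ form a group. By Lemma
\ref{le:basic}, it contains $\Ok$ and all $tP+(I_k-P)$ with $t>0$. The
orthogonal conjugates of the latter generate a group containing all positive
diagonal matrices. By the singular value decomposition, the group is $\GL_k$,
so $m$ is proportional to a multiplier.

If $L$ is irreducible, a symmetric matrix commuting with $L$ is scalar. So
$\int_LlWl^Tdl=k^{-1}(\tr W)I_k$, which gives \eqref{eq:mvPD} for
$(\det\Phi)^a\tr(A\Phi)$.

(iii) By transitivity, $\int_L(v^TAlWl^TA^Tv)^bdl$ equals $(v^TAA^Tv)^b$
times the mean of $(x^TWx)^b$ over unit vectors $x$.

(ii) Call a homogeneous polynomial a form. Let $\cal J$ be the ideal of
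complex polynomials on symmetric matrices generated by all
$q(C\,\cdot\,C^T)$, where $C\in\Ok$ and $q$ is an $L$-invariant form of
positive degree.

{\it Step 1: $\cal J$ has no nonzero complex zero.} Suppose that $X\ne0$ is
one. Since $\tr X=0$, the matrix $X$ is not scalar. Hence there are real
orthonormal vectors $e_1,e_2$ such that $z=e_1+ie_2$ satisfies
$\bar z^TX\bar z\ne0$. For $|\zeta|=1$, let $C_\zeta$ be the rotation of
their plane with $C_\zeta z=\zeta z$. Then $C_\zeta XC_\zeta^T$ is a Laurent
polynomial in $\zeta$ with leading term
$\zeta^2(\bar z^TX\bar z/4)\,zz^T$. The leading coefficient in the identity
$q(CC_\zeta XC_\zeta^TC^T)=0$ gives $q(Czz^TC^T)=0$. Every $x\in\bbC^k$ with
$x^Tx=0$ is a multiple of some $Cz$. So $q(xx^T)=0$ for all such $x$ and all
$L$-invariant forms $q$ of positive degree.

The sphere is connected, so $L$ is not transitive on lines either. By the
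Stone--Weierstrass theorem and averaging, there is an $L$-invariant form $y$
on $\bbR^k$ of even degree $2j$ that is not constant on the sphere. Take $j$
minimal. Write $y(x)=q(xx^T)$ with a form $q$ of degree $j$, which we may
average to make it $L$-invariant. Then $y$ vanishes on the complex cone
$x^Tx=0$, and so it is divisible by the square-free polynomial $x^Tx$. The
quotient contradicts the minimality of $j$.

By the Nullstellensatz, $\cal J$ contains all forms of degree at least some
$d_0=d_0(L)$.

{\it Step 2: a bound on the dimension.} Fix $\omega$, and let $\cE$ be the
vector space of real-analytic solutions of \eqref{eq:mvPD}. It contains
$\cM_L(\omega)$, because these functions have the form \eqref{eq:rep} by
Lemma \ref{le:basic}(ii) and Theorem \ref{th:rep}. Let $\cE_d$ be the space
of forms $p$ of degree $d$ such that
$\varphi(I_k+Z)=p(Z)+O(\|Z\|^{d+1})$ for some $\varphi\in\cE$.

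The space $\cE$ is stable under translations, and hence under
\[
\varphi\mapsto\frac d{dt}\,\varphi(e^{tX/2}\,\cdot\,e^{tX/2})\Big|_{t=0},
\qquad X=X^T .
\]
It follows that $\cE_d$ is $\Ok$-stable and that
$\partial_X\cE_d\subseteq\cE_{d-1}$. Taking $A=I_k$ in \eqref{eq:mvPD} shows
that each $p\in\cE_d$ has $L$-average zero when $d\ge1$.

Let $q$ be an $L$-invariant form of degree $j\ge1$, and let $q(\partial)$ be
the differential operator associated with it by the trace inner product. For
$p\in\cE_j$, the constant $q(\partial)p$ does not change when $p$ is replaced
by its $L$-average, so it is zero. For $p\in\cE_d$ with $d>j$, all
derivatives of order $d-j$ of $q(\partial)p$ therefore vanish, and again
$q(\partial)p=0$. The case $d<j$ is trivial. By $\Ok$-stability, all of
$\cal J$ annihilates every $\cE_d$. If $p\in\cE_d$ and $d\ge d_0$, then
$p(\partial)p=0$, so $p=0$. By analyticity, a member of $\cE$ is thus
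determined by its Taylor polynomial of degree $d_0$ at $I_k$. So $\dim\cE$ is
bounded by a number depending only on $L$.

{\it Step 3: identification.} Let $m\in\cM_L(\omega)$. By Step 2, its
translates span a finite-dimensional continuous representation of
${\rm SL}_k(\bbR)$, and the matrix coefficients of such representations are
polynomials. So $m(AA^T)$ agrees on ${\rm SL}_k(\bbR)$ with a polynomial in
$A$, which we may average to make it right ${\rm SO}_k$-invariant. Such a
polynomial is a polynomial in $AA^T$ and $\det A$. Hence $m$ agrees with a
polynomial on $\{\det\Phi=1\}$. By Lemma \ref{le:basic}(i), $m$ is also
homogeneous. Therefore
\[
m=\sum_{\kappa:\,\kappa_k=0}(\det)^{a_\kappa}p_\kappa,\qquad
p_\kappa\in V_\kappa,
\]
with finitely many terms.

The term indexed by $\kappa$ satisfies \eqref{eq:mvPD} for the group $\Ok$,
with spherical function $\omega_s$, $s_i=\kappa_i+a_\kappa$. These spherical
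functions are distinct, since the corresponding vectors $\theta$ are distinct
and decreasing. Joint eigenfunctions with distinct eigenvalues are linearly
independent, and $m\in\cM_{\Ok}(\omega)$. So only one term is nonzero, say
$m=(\det)^ap$ with $p\in V_\kappa$, and $\omega=(\det)^a\omega_\kappa$.

A function of this form satisfies \eqref{eq:mvPD} if and only if the
$L$-average of every translate of $p$ is a multiple of $\omega_\kappa$. The
translates span $V_\kappa$, so this means that $\kappa\in\cK(L)$. Finally, if
$\kappa\in\cK(L)$, then $V_\kappa\subseteq\cE$ for $\omega=\omega_\kappa$.
Step 2 bounds $\dim V_\kappa$, and Weyl's dimension formula leaves only
finitely many such $\kappa$.
\end{proof}

For $k=2,3$, the only transitive $L$ are ${\rm SO}_k$ and $\Ok$, which have
the same orbits on $\PD_k$. So \eqref{eq:shape-prior} and Theorem \ref{th:L}
cover every symmetry group for planar and spatial shapes.

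\begin{example}
Take three landmarks in the plane, so that $n=k=2$, with $\Sigma_0=I_2$ and
$u(Y)=Y^T$. Exchangeability of the landmark errors means right invariance of
$f$ under the dihedral group $L$ of order six. Under rotations, $V_{(j,0)}$
splits into the frequencies $0,2,\dots,2j$. The first nonzero frequency with
an $L$-invariant vector is $6$, so $\cK(L)=\{(0,0),(1,0),(2,0)\}$. The
conditional prior densities that yield marginal equivalence are therefore
$(\det\Phi)^ap(\Phi)$, where $a$ and $j\in\{0,1,2\}$ do not depend on $M$,
and $p>0$ lies in the span of the functions $(v^T\Phi v)^j$, $v\in\bbR^2$.
\end{example}

\subsection{Marginal equivalence in PCA}

In \cite[Section 5.2]{Kam}, an $n\times k$ matrix $X$ is elliptically
distributed with row scale matrix $g^2P\Lambda_0P^T$. The diagonal matrix
$\Lambda_0$ is known, the parameter of interest is $P\in\Ok$ up to the signs
of its columns, and $g>0$ is the nuisance parameter. Here $G=\bbR_{>0}$,
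$\chi_G(g)=g^{nk}$ and $u(X)=\{\tr(X\Lambda_0^{-1}X^T)\}^{1/2}$.

By Corollary \ref{co:main}(i), the priors that yield marginal equivalence
over a rich class are exactly $\Pi(d[P])\,g^{a-1}dg$, $a\in\bbR$. Their
kernel is proportional to
\[
\{\tr(XP\Lambda_0^{-1}P^TX^T)\}^{(a-nk)/2}.
\]
The generators $f(r)\propto(1+r^2)^{-(nk+\nu)/2}$ have the same $F$ as the
models \eqref{eq:t} for a $1\times1$ scale matrix and $nk$ rows. So the proof
of Theorem \ref{th:t}(i) applies: marginal equivalence for any two distinct
values of $\nu$ already forces the prior to have this form. The same holds in
Example \ref{ex:v}, with $n$ in place of $nk$.

\section{Concluding remarks}
\label{sec:end}

We have characterized marginal equivalence by a mean value equation for the
prior. Relative invariance is necessary when the generators are unrestricted,
but not when they are symmetric, as in the usual affine shape model. In that
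model, $k+1$ matrix $t$ distributions suffice to detect every failure of the
equation. This statement refers to the scaling in \eqref{eq:t}, in which $W$
is not divided by $\nu$. For a proper subgroup of $\Ok$ that is transitive on
the sphere, such as the unitary group in even dimensions $k\ge4$, the prior
densities lie between the family in Theorem \ref{th:L}(iii) and the family in
\eqref{eq:shape-prior}. We have not listed them explicitly.

\end{document}
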